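\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bN{\mathbb{N}}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\cS{\mathcal{S}}
\def\NN{\mathcal{NN}}
\def\Ba{{\boldsymbol{a}}}
\def\Be{{\boldsymbol{e}}}
\def\Bk{{\boldsymbol{k}}}
\def\Bm{{\boldsymbol{m}}}
\def\Bn{{\boldsymbol{n}}}
\def\Bt{{\boldsymbol{t}}}
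\def\Bx{{\boldsymbol{x}}}
\def\By{{\boldsymbol{y}}}
\def\Bz{{\boldsymbol{z}}}
\def\Bone{{\boldsymbol{1}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Sharp approximation in shift-invariant spaces with arbitrary generators by deep ReLU neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate how well ReLU networks of width $\cO(N)$ and depth $\cO(L)$ approximate the shift-invariant space of scale $2^{-j}$ generated by a continuous, compactly supported function $\varphi$ on $\bR^d$. For bounded coefficients, the error is controlled by that of approximating $\varphi$, plus a term which is zero if $2^{jd}\le N^2L$ and $N^{-N^2L^2/2^{jd}}$ otherwise. When the width is bounded or the depth is polynomial in the width, this is sharp for every generator, up to constant factors in $N$ and $L$. For refinable generators that are not affine outside countably many hyperplanes, the first term is $N^{-\Theta(L)}$. We also prove that a function approximable from these spaces at the rate $2^{-\beta j}$ is approximable by networks at the rate $(N^2L^2\log N)^{-\beta/d}$. This holds even if $\varphi$ itself is arbitrarily hard for networks to approximate.
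\end{abstract}

\section{Introduction}

A basic problem in the theory of deep learning is to relate the width $N$ and depth $L$ of a neural network to the accuracy with which it approximates a class of functions. For ReLU networks and classes of smoothness $\mu$ on $[0,1]^d$, much is now known. The bit extraction technique \citep{bartlett1998,bartlett2019} was brought into approximation theory by \citet{yarotsky2018}, and \citet{lu2021} used it to obtain the rate $(NL)^{-2\mu/d}$ up to logarithms. For Sobolev and Besov spaces, the logarithms were removed by \citet{siegel2023} at fixed width and by \citet{yang2025} in general. For H\"older spaces, the better rate $(N^2L^2\log N)^{-\mu/d}$ was proved by \citet{shen2022} for $\mu\le1$ and by \citet{nagler2026} for all $\mu$.

This paper concerns the functions
\[
g(\Bx)=\sum_{\Bn\in\bZ^d}c_\Bn\varphi(2^j\Bx-\Bn),
\]
which include splines, wavelet projections and many signal models. Their approximation by networks was studied by \citet{ylw2022}. Put $t=NL2^{-jd/2}$. When the coefficients are bounded, the main theorems of that paper (Theorems 3.2 and 3.3) approximate $g$ up to the error made on $\varphi$ plus a term no smaller than $2^{-t}$. Its Theorem 3.6 deduces that a function approximable by such sums at the rate $2^{-\beta j}$ is approximable by networks at the rate
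\begin{equation}\label{old rate}
\max\left\{(NL)^{-\alpha},\ (NL/(\log N\log L))^{-2\beta/d}\right\},
\end{equation}
provided that networks approximate $\varphi$ at the rate $(NL)^{-\alpha}$.

We improve these results in three ways. First, we replace $2^{-t}$ by $N^{-t^2}$, and by zero when $2^{jd}\le N^2L$, and we prove a converse for every generator and every $L^p$ norm. The bounds match when $N$ is bounded or $L$ is polynomial in $N$.

Second, we determine the error made on a refinable generator. \citet{daubechies2023} realized univariate refinement iterates with networks of fixed width, which gives exponential convergence in $L$ under assumptions on the mask. Multivariate realizations appear in \citet{gantumur2026} and in the preprint \citep{atlas2026}. We obtain the bound $N^{-cL}$ from continuity alone, and prove the lower bound $N^{-CL}$ unless $\varphi$ is locally affine outside countably many hyperplanes. The known lower bounds of this form \citep{yarotsky2017,safran2017} use a continuous second derivative, which many scaling functions do not have.

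Third, we replace \eqref{old rate} by $(N^2L^2\log N)^{-\beta/d}$. The term $(NL)^{-\alpha}$ disappears, together with the assumption on $\varphi$ and the bound on the coefficients. This cannot be proved by approximating the shift-invariant spaces, because our converse shows that they are at least as hard to approximate as $\varphi$. We show instead that a function which is close to these spaces at all scales uses only a self-similar part of them, and that networks evaluate this part efficiently. As a special case, the bound of \citet{yang2025} for Sobolev and Besov spaces improves by the factor $(\log N)^{-\mu/d}$.

Section \ref{sec:prelim} fixes the notation and section \ref{sec:main} states the main results. Section \ref{sec:applications} gives applications, and section \ref{sec:discussion} discusses related methods and the remaining gaps. The proofs of the theorems occupy sections \ref{sec:upper} to \ref{sec:transfer}.

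\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $I=[0,1]^d$, $[n]=\{0,\dots,n-1\}$, $\bZ_j^d=[2^j]^d$ and $\Bone=(1,\dots,1)$. Logarithms have base $2$, and $\lfloor\cdot\rfloor$ acts on each coordinate. A \emph{dyadic cube of level $j\ge0$} is a set $Q=2^{-j}(\Bm+I)$ with $\Bm\in\bZ_j^d$. Its volume is $|Q|$, and for a function $f$ on $I$ we put
\[
A_Qf(\Bx):=f(2^{-j}(\Bm+\Bx)),\qquad \Bx\in I.
\]
A composition of two such operators is again of this form. The letters $C,c$ denote positive constants which may change between occurrences. Unless stated otherwise, they depend only on $d$ and on the generator $\varphi$.

\subsection{Neural networks}

Let $\sigma(x)=\max\{x,0\}$. We denote by $\NN(N,L)$ the set of maps $T_\ell\circ\sigma\circ\cdots\circ\sigma\circ T_0$, where $\ell\le L$, the $T_i$ are affine, and each hidden layer has at most $N$ neurons. Thus depth is the number of hidden layers, one less than in \citet{ylw2022}. We always assume $N\ge2$ and $L\ge1$, and set
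\[
\Pi(N,L):=N^2L^2\log N,\qquad \Lambda(N,L):=\min\{N,\log(NL)\}.
\]
We will often use the elementary bound $\Pi(N,L)\le N^{5L}$.

A map on a subset of a Euclidean space has \emph{size $\cO(N,L)$} if it is the restriction of an element of $\NN(CN,CL)$. Since $x=\sigma(x)-\sigma(-x)$, two neurons per layer keep a value available for later use. Hence a bounded number of maps of size $\cO(N,L)$ can be composed, run in parallel or combined linearly within size $\cO(N,L)$.

\subsection{Shift-invariant spaces}

Throughout, $\varphi:\bR^d\to\bR$ is continuous, compactly supported and not identically zero. We fix a power of two $R$ such that $\varphi$ vanishes outside $[-R+2,R-2]^d$, and put $\Omega=[-R,R]^d$. For $j\ge0$, the space $\cS_j(\varphi)$ consists of the finite sums $\sum_\Bn c_\Bn\varphi(2^j\cdot-\Bn)$, and $\cS_j(\varphi,M)$ consists of those with all $|c_\Bn|<M$. We do not assume that the shifts are stable or linearly independent. The generator is \emph{refinable} if $\varphi\in\cS_1(\varphi)$, in which case the spaces $\cS_j(\varphi)$ increase with $j$.

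\begin{definition}[Flatness]
A continuous function on a cube is \emph{flat} if there are countably many hyperplanes such that it is affine near every interior point outside their union. We call $\varphi$ flat if it is flat on $\Omega$.
\end{definition}

\subsection{Approximation}

In a normed space $\cB$, let $\cE(f,\cH;\cB)=\inf_{h\in\cH}\|f-h\|_\cB$ and $\cE(\cF,\cH;\cB)=\sup_{f\in\cF}\cE(f,\cH;\cB)$. For $1\le p\le\infty$, the errors for the generator and for the space are
\[
e_p(N,L):=\cE(\varphi,\NN(N,L);L^p(\Omega)),\qquad
E_{j,p}(N,L):=\cE(\cS_j(\varphi,1),\NN(N,L);L^p(I)).
\]
For $\beta>0$ and $1\le q\le\infty$, the approximation space $\cA_q^\beta(\varphi)$ is defined by the norm
\[
\|f\|_{\cA_q^\beta(\varphi)}:=\|f\|_{L^q(I)}+\sup_{j\ge0}2^{\beta j}\cE(f,\cS_j(\varphi);L^q(I)).
\]

\section{Approximation in shift-invariant spaces}\label{sec:main}

A network for $g\in\cS_j(\varphi,M)$ has to evaluate $\varphi$ and to store about $2^{jd}$ coefficients. The error due to the second task is described by
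\[
\rho_j(N,L):=\begin{cases}0,&2^{jd}\le N^2L,\\ N^{-N^2L^2/2^{jd}},&2^{jd}>N^2L.\end{cases}
\]

\begin{theorem}[Upper bound]\label{upper}
Let $\phi_0\in\NN(N_\varphi,L_\varphi)$. For all $j\ge0$, $N\ge2$, $L\ge1$ and $g\in\cS_j(\varphi,M)$, there is a network $\phi$ of width $C(N+N_\varphi)$ and depth $CL+L_\varphi$ such that
\[
\|g-\phi\|_{L^p(I)}\le CM\left(\|\varphi-\phi_0\|_{L^p(\Omega)}+\rho_j(N,L)\right),\qquad 1\le p\le\infty.
\]
\end{theorem}

Thus the coefficients contribute an error of at most $CM\epsilon$ as soon as
\[
N^2L^2\log N\ge 2^{jd}\log(1/\epsilon)\qquad\text{or}\qquad N^2L\ge2^{jd}.
\]
In \citet[Theorem 3.3]{ylw2022}, the corresponding width and depth are $N=\tilde r2^r$ and $L=\tilde s2^s$, where $2(r+s)\ge jd$ and $\tilde r\tilde s>\log(1/\epsilon)$. This forces $N^2L^2>2^{jd}\log^2(1/\epsilon)$. The next theorem shows that both terms in our bound are needed.

\begin{theorem}[Lower bound]\label{lower}
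Let $2^j\ge2R$ and $1\le p\le\infty$. For all $N\ge2$ and $L\ge1$,
\begin{equation}\label{lower a}
E_{j,p}(N,L)\ge c\,e_p(N,L).
\end{equation}
There is a constant $C_1\ge1$ such that, if $2^{jd}\ge C_1N^2L$, then also
\begin{equation}\label{lower b}
E_{j,p}(N,L)\ge c\,2^{-CN^2L^2\Lambda(N,L)/2^{jd}}.
\end{equation}
\end{theorem}

To compare the two theorems, fix $C_0\ge1$ and suppose that
\begin{equation}\label{regime}
\Lambda(N,L)\le C_0\log N.
\end{equation}
This holds if $N\le C_0$ or $L\le N^{C_0-1}$. For $2^j\ge2R$, with constants that also depend on $C_0$, we obtain
\begin{align*}
E_{j,p}(CN,CL)&\le C\left(e_p(N,L)+\rho_j(N,L)\right),\\
E_{j,p}(N,L)&\ge c\left(e_p(N,L)+\rho_j(N,CL)\right).
\end{align*}
The problem is thereby reduced to estimating $e_p(N,L)$, which we can do for refinable generators.

\begin{theorem}[Refinable generators]\label{refinable}
If $\varphi$ is refinable, then $e_\infty(N,L)\le N^{-cL}$ for all $N,L\ge C$. If $\varphi$ is refinable and not flat, then $e_1(N,L)\ge N^{-CL}$ for all $N\ge2$ and $L\ge1$.
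\end{theorem}

\begin{corollary}\label{exact law}
Let $\varphi$ be refinable and not flat, $2^j\ge2R$ and $1\le p\le\infty$. If $N,L\ge C$ satisfy \eqref{regime}, then
\[
cN^{-C\lambda}\le E_{j,p}(N,L)\le CN^{-c\lambda},\qquad \lambda:=\min\{L,\ N^2L^22^{-jd}\},
\]
with constants depending on $d,\varphi,C_0$. The upper bound also holds for flat refinable $\varphi$, and does not require \eqref{regime}.
\end{corollary}

\begin{proof}
For the upper bound, take $N'=N_\varphi=\lfloor c'N\rfloor$ and $L'=L_\varphi=\lfloor c'L\rfloor$ with $c'$ small. Apply Theorem \ref{upper} to $(N',L')$, with $\phi_0$ given by Theorem \ref{refinable}, and note that $N'\ge\sqrt N$ for large $N$. If $2^{jd}\ge C_1N^2L$, the lower bound follows from \eqref{lower b}. Otherwise $\lambda\ge L/C_1$, and it follows from \eqref{lower a}, the inequality $e_p\ge ce_1$ and Theorem \ref{refinable}.
\end{proof}

By \eqref{lower a}, the error on the generator cannot be avoided at a single scale. It can be avoided entirely for functions that are well approximated at every scale.

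\begin{theorem}[Transfer of approximation rates]\label{transfer}
Let $\varphi$ be any continuous function with compact support. Let $1\le p,q\le\infty$ and $\beta>\max\{0,d/q-d/p\}$. There is a constant $C=C(d,\varphi,\beta,p,q)$ such that, for all $f\in\cA_q^\beta(\varphi)$ and $N,L\ge C$,
\[
\cE(f,\NN(N,L);L^p(I))\le C\|f\|_{\cA_q^\beta(\varphi)}\,(N^2L^2\log N)^{-\beta/d}.
\]
\end{theorem}

The case $p=q$ contains and improves \citet[Theorem 3.6]{ylw2022}.

\begin{remark}
The space $\cA_q^\beta(\varphi)$ can be large even when $\varphi$ is very irregular. Let $\cN_k^d$ be the tensor product B-spline of order $k\ge2$, supported on $[0,k]^d$, and let $\psi$ be any continuous function supported in $I$. Put $\varphi=\cN_k^d+\Delta^k\psi$, where $\Delta\psi=\psi(\cdot+\Be_1)-\psi$. The Fourier transform of $\Delta^k\psi$ vanishes to order $k$ on $2\pi\bZ^d$, so $\varphi$ satisfies the Strang--Fix condition of order $k$ and Lemma \ref{strang fix} below applies. Yet on $I-k\Be_1$ the generator is a translate of the arbitrary function $\psi$.
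\end{remark}

\section{Application to wavelets, Sobolev spaces and Besov spaces}\label{sec:applications}

\subsection{Approximation of splines and wavelet projections}

The usual generators are not flat. Suppose first that $\varphi\in C^1$ is flat, and choose a direction parallel to none of the exceptional hyperplanes. Along each line in this direction, the directional derivative is continuous and is locally constant outside a countable set. Its range is countable, so it is constant, and compact support forces $\varphi=0$. Next, the set of points near which $\varphi$ is not affine is closed. If it is dense in some open set, it has positive measure, and again $\varphi$ is not flat.

Corollary \ref{exact law} therefore applies to the B-splines $\cN_k^d$ with $k\ge3$. It also applies to all continuous Daubechies scaling functions and their tensor products. Indeed, the one with four coefficients is not differentiable on a dense subset of its support, and the others are $C^1$ \citep[Chapter 7]{daubechies1992}.

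The univariate hat function behaves differently, since it is itself a network. For large $N,L$, Theorem \ref{upper} gives $E_{j,p}(N,L)=0$ if $2^j\le cN^2L$. Under \eqref{regime}, the error is at least $N^{-CL}$ once $2^j\ge C_1N^2L$.

\subsection{Approximation of Sobolev functions and Besov functions}

We use the following consequence of \citet{jia2004,jia2010}; see \citet[Lemma 4.1]{ylw2022}. Recall that the Strang--Fix condition of order $k$ requires that $\hat\varphi(0)\ne0$ and that all derivatives of $\hat\varphi$ of order less than $k$ vanish on $2\pi\bZ^d\setminus\{0\}$.

\begin{lemma}\label{strang fix}
Let $\varphi$ satisfy the Strang--Fix condition of order $k$, and let $0<\mu<k$ and $1\le q,r\le\infty$. Restriction to $I$ maps $W^{\mu,q}(\bR^d)$ and $B^\mu_{q,r}(\bR^d)$ boundedly into $\cA_q^\mu(\varphi)$.
\end{lemma}

Taking a B-spline of order $k>\max\{\mu,1\}$ in Theorem \ref{transfer} gives the next result.

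\begin{corollary}\label{besov}
Let $\cF$ be the unit ball of $W^{\mu,q}(\bR^d)$ or $B^\mu_{q,r}(\bR^d)$, where $1\le p,q,r\le\infty$ and $\mu>\max\{0,d/q-d/p\}$. For all sufficiently large $N$ and $L$,
\[
\cE(\cF,\NN(N,L);L^p(I))=\cO\left((N^2L^2\log N)^{-\mu/d}\right).
\]
\end{corollary}

Under the same condition, \citet{yang2025} has the rate $(NL)^{-2\mu/d}$. For H\"older balls, the rate in Corollary \ref{besov} is due to \citet{nagler2026}, whose networks in addition have bounded weights.

\subsection{Optimality}

Under \eqref{regime}, Corollary \ref{besov} matches the lower bound of \citet{siegel2023}. Theorem \ref{transfer} is sharp in the same sense for every refinable generator and every $\beta$. This goes beyond the classical smoothness spaces, because $\cA_q^\beta(\varphi)$ then contains the shifts of $\varphi$, however rough they are and however large $\beta$ is.

\begin{corollary}
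Let $\varphi$ be refinable, $\beta>0$ and $1\le p,q\le\infty$, and let $\cF$ be the unit ball of $\cA_q^\beta(\varphi)$. With $c=c(d,\varphi,\beta)$,
\[
\cE(\cF,\NN(N,L);L^p(I))\ge c\,(N^2L^2\Lambda(N,L))^{-\beta/d}.
\]
\end{corollary}

\begin{proof}
Every $g\in\cS_j(\varphi,1)$ satisfies $\|g\|_\infty\le C$ and lies in $\cS_i(\varphi)$ for all $i\ge j$. Hence $c2^{-\beta j}\cS_j(\varphi,1)\subseteq\cF$. Apply \eqref{lower b} with the least $j$ such that $2^j\ge2R$ and $2^{jd}\ge C_1N^2L^2\Lambda(N,L)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have described the error on $\cS_j(\varphi,M)$ in terms of the error on $\varphi$, estimated the latter for refinable generators, and shown that it plays no role in the transfer of approximation rates. To our knowledge, the new ideas are the passage to the largest invariant subspace in Lemma \ref{core} and the halving argument in Lemma \ref{halving}.

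The other ingredients adapt known methods. The local representation of $g$ is that of \citet{ylw2022}. Storing about $L\log N$ bits in one weight goes back to \citet{bartlett2019} and underlies the rates of \citet{shen2022} and \citet{nagler2026}; Lemma \ref{table} is a convenient form of it. Medians were used to remove the exceptional region by \citet{lu2021}, and versions with $\cO(d)$ copies appear in \citet{siegel2023} and \citet{nagler2026}. Evaluating refinable functions by matrix products is classical \citep{dl1992} and was carried out with networks by \citet{daubechies2023}. Multiscale quantization with sparse encoding follows \citet{siegel2023} and \citet{yang2025}, although our encoding is built from the rank structure and tree representation of \citet{jacobson1989}. The two counts of sign patterns in section \ref{sec:lower} follow \citet{bartlett2019} and \citet{goldberg1995}.

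Some questions remain open. If $N$ is unbounded and $L$ grows faster than every power of $N$, our upper bounds contain $\log N$ where the lower bounds contain $\Lambda(N,L)$. The same gap occurs in the known estimates of the VC-dimension. We have no general lower bound on $e_p$ for flat refinable generators. Finally, we do not track the magnitude of the weights or the dependence of the constants on $d$ and $\varphi$.

\section{Proof of Theorem \ref{upper}}\label{sec:upper}

The network locates $\Bx$ in a grid, retrieves the nearby coefficients, and multiplies them exactly by shifts of $\phi_0$. We prepare these steps in the next two subsections.

\subsection{Bit extraction}

Let $0<\delta\le1$. A number or vector is \emph{$\delta$-regular} if each of its coordinates has fractional part at most $1-\delta$.

\begin{lemma}\label{floor}
There is a network in $\NN(2N,L)$ which equals $\lfloor t\rfloor$ at every $\delta$-regular $t\in[0,N^L)$.
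\end{lemma}

\begin{proof}
The function $H(t)=(\sigma(t+\delta)-\sigma(t))/\delta$ equals $1$ for $t\ge0$ and $0$ for $t\le-\delta$. The leading base-$N$ digit of a $\delta$-regular $t$ is therefore $a=\sum_{i=1}^{N-1}H(t-iN^{L-1})$. The remainder $t-aN^{L-1}$ is again $\delta$-regular, and we repeat. Each digit takes one layer, with $2N-2$ neurons for the sum and two for the remainder and the accumulated integer part, which are nonnegative.
\end{proof}

The size does not depend on $\delta$. In particular, for any fixed $D\in\bN$, division with remainder by $D$ has size $\cO(N,L)$ on $[N^L]$: take $t=z/D$ and $\delta=1/D$.

\begin{lemma}\label{shift}
Let $\delta\le1/(2d+1)$ and $\Bt\in\bR^d$. At least $d+1$ of the points $\Bt+i\delta\Bone$, $0\le i\le2d$, are $\delta$-regular.
\end{lemma}

\begin{proof}
In each coordinate, the $2d+1$ values are at distance at least $\delta$ from one another modulo $1$. At most one of them has fractional part in $(1-\delta,1)$.
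\end{proof}

If $d+1$ out of $2d+1$ numbers lie in an interval, then so does their median. The median is a fixed expression in maxima and minima, so it is a network whose size depends only on $d$.

\subsection{Interpolation}

The following result is \citet[Lemma 4.2]{yang2025}; see also \citet{daubechies2022}.

\begin{lemma}\label{pwl}
A continuous piecewise linear function on $\bR$ with at most $6N^2L$ breakpoints, all in a bounded interval, agrees on that interval with a network in $\NN(6N+2,2L)$.
\end{lemma}

\begin{lemma}\label{select}
For any $B>0$, the following maps have size $\cO(N,L)$, with absolute constants:
\begin{enumerate}
\item[(i)] $(z,y)\mapsto c_zy$ on $[n]\times[-B,B]$, where $n\le N^2L$ and $c_0,\dots,c_{n-1}$ are real numbers;
\item[(ii)] $(a,y)\mapsto ay$ on $[N^L]\times[-B,B]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Define $\psi(t)=c_zB(t-3z)$ on $[3z-1,3z+1]$ for $z\in[n]$, interpolate linearly between these intervals, and extend by constants. Then $\psi$ has at most $2n$ breakpoints and $\psi(3z+y/B)=c_zy$. Apply Lemma \ref{pwl}.

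(ii) Extract the $L$ base-$N$ digits $a_\ell$ of $a$ one at a time, as in Lemma \ref{floor}. By (i) with $n=N$ and $L=1$, each product $a_\ell y$ has size $\cO(N,1)$. Accumulate $\sum_\ell N^\ell a_\ell y$.
\end{proof}

\begin{lemma}\label{table}
Let $n,b\in\bN$ satisfy $b\le L\log N$ and $nb\le\Pi(N,L)$. For any $a_0,\dots,a_{n-1}\in[2^b]$, the map $z\mapsto a_z$ on $[n]$ has size $\cO(N,L)$, with an absolute constant.
\end{lemma}

\begin{proof}
Let $h=\lfloor L\log N/b\rfloor\ge L\log N/(2b)$. Pad the sequence with zeros and form the integers
\[
w_i=\sum_{r\in[h]}a_{ih+r}2^{br}<2^{bh}\le N^L,\qquad 0\le i<\lceil n/h\rceil.
\]
There are at most $2N^2L$ of them. Since $n\le N^{5L}$, Lemma \ref{floor} computes $i$ and $r\in[h]$ with $z=ih+r$. Lemma \ref{select}(i) with $y=1$ gives $w_i$. As $h\le N^2L$, a second application gives $v=2^{-br}w_i$. Finally,
\[
a_z=\lfloor v\rfloor-2^b\lfloor2^{-b}v\rfloor.
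\]
Both arguments are multiples of $2^{-bh}$ in $[0,N^L)$, so Lemma \ref{floor} applies with $\delta=2^{-bh}$.
\end{proof}

\subsection{Construction of the network}

We may assume $M=1$. Write $\Pi=\Pi(N,L)$ and $\rho=\rho_j(N,L)$. If $2^{jd}>\Pi$, then $\rho\ge1/2$ and the zero network suffices. So let $2^{jd}\le\Pi$.

Put $\cK=\bZ^d\cap[-R+1,R-1]^d$. If $\Bm\in\bZ^d$ and $\|2^j\Bx-\Bm\|_{\ell^\infty}\le1$, then
\begin{equation}\label{local}
g(\Bx)=\sum_{\Bk\in\cK}c_{\Bm+\Bk}\,\varphi(2^j\Bx-\Bm-\Bk),
\end{equation}
and all arguments of $\varphi$ lie in $\Omega$. Let $B=1+\|\phi_0\|_{L^\infty(\Omega)}$. We claim that there are numbers $\tilde c_\Bn\in[-1,1]$ with $|c_\Bn-\tilde c_\Bn|\le4\rho$ such that, for each $\Bk\in\cK$, the map
\begin{equation}\label{product}
(\Bm,y)\mapsto\tilde c_{\Bm+\Bk}\,y,\qquad (\Bm,y)\in\{0,\dots,2^j\}^d\times[-B,B],
\end{equation}
has size $\cO(N,L)$. A linear map identifies $\{0,\dots,2^j\}^d$ with $[n]$, where $n\le2^d2^{jd}$. If $2^{jd}\le N^2L$, take $\tilde c_\Bn=c_\Bn$ and use Lemma \ref{select}(i) with $2^dL$ in place of $L$. Otherwise $b=\lfloor\Pi/2^{jd}\rfloor$ satisfies $1\le b\le L\log N$, and we set
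\[
a_\Bn=\lfloor2^{b-1}(c_\Bn+1)\rfloor\in[2^b],\qquad \tilde c_\Bn=2^{1-b}a_\Bn-1.
\]
Then $|c_\Bn-\tilde c_\Bn|\le2^{1-b}\le4\rho$. Lemma \ref{table}, again with $2^dL$, computes $a_{\Bm+\Bk}$, and Lemma \ref{select}(ii) multiplies it by $y$. This proves the claim.

Let $\delta=1/(2d+1)$ and $\Bm_i(\Bx)=\lfloor2^j\Bx+i\delta\Bone\rfloor$ for $0\le i\le2d$. We compose the networks of Lemma \ref{floor}, then $|\cK|$ parallel copies of $\phi_0$, and then the maps \eqref{product}. The result is a network $h_i$ of width $C(N+N_\varphi)$ and depth $CL+L_\varphi$ such that
\[
h_i(\Bx)=\sum_{\Bk\in\cK}\tilde c_{\Bm_i(\Bx)+\Bk}\,\phi_0(2^j\Bx-\Bm_i(\Bx)-\Bk)
\]
whenever $\Bx\in I$ and $2^j\Bx+i\delta\Bone$ is $\delta$-regular. At such a point, \eqref{local} gives
\[
|g(\Bx)-h_i(\Bx)|\le4|\cK|\|\varphi\|_\infty\rho+\sum_{\Bn\in\bZ^d}\psi(2^j\Bx-\Bn),\qquad \psi:=|\varphi-\phi_0|1_\Omega.
\]
The right side does not depend on $i$. By Lemma \ref{shift}, the median $\phi$ of $h_0,\dots,h_{2d}$ satisfies this inequality at every $\Bx\in I$. The last sum is periodic, and its $L^p(I)$ norm is at most $(2R)^d\|\psi\|_{L^p(\Omega)}$. The theorem follows. \qed

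\section{Proof of Theorem \ref{lower}}\label{sec:lower}

We use Warren's bound in the form given by \citet[Lemma 17]{bartlett2019}: if $p_1,\dots,p_m$ are polynomials of degree at most $D\ge1$ in $W\le m$ variables, then $(1_{\{p_i>0\}})_{i=1}^m$ takes at most $2(2emD/W)^W$ values. All real-valued functions in $\NN(N,L)$ on $\bR^d$ are represented by one fully connected architecture. After adding unused variables, we may take its number of parameters to be $W=(d+3)N^2L$.

\begin{lemma}\label{random vector}
Let $n\ge2W$ and $\Bx_1,\dots,\Bx_n\in\bR^d$, and put $H=\{(h(\Bx_\nu))_{\nu=1}^n:h\in\NN(N,L)\}$. With absolute constants,
\[
\int_{[0,1]^n}\dist_{\ell^1}(\Ba,H)\,d\Ba\ge cn\,2^{-CWL\Lambda(N,L)/n}.
\]
\end{lemma}

\begin{proof}
Let $T\in\bN$ and $u=n/W$. Let $\Gamma$ be the number of arrays $(1_{\{h(\Bx_\nu)>i/T\}})$, indexed by $1\le\nu\le n$ and $1\le i\le T$, that arise from $h\in\NN(N,L)$. We bound $\Gamma$ in two ways.

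Once it is fixed which neurons of the earlier layers are active at each point, the $nN$ inputs to the next hidden layer are fixed polynomials of degree at most $L$ in the parameters. After the last hidden layer, the $nT$ numbers $h(\Bx_\nu)-i/T$ are polynomials of degree at most $2L$. Applying Warren's bound layer by layer gives
\[
\Gamma\le(4euNL)^{WL}(8euLT)^W.
\]
Alternatively, list for each point and each of its $2^{NL}$ conceivable activation patterns the corresponding $NL+T$ polynomials. The signs of all these polynomials determine the true patterns, one layer after another, and then the array. Hence
\[
\Gamma\le(16eu\,2^{NL}NL^2T)^W.
\]
We have $W\log u\le n$ and $WL\log u=WL\log L+WL\log(u/L)\le WL\log L+n$. Since $W\le n/2$, the two bounds yield
\[
\Gamma\le T^{n/2}G^n,\qquad G:=2^{C(1+WL\Lambda(N,L)/n)}.
\]

Clip the coordinates of the vectors in $H$ to $[0,1]$. This does not increase their distance to $\Ba\in[0,1]^n$, and the clipped set is covered by $\Gamma$ cubes of side $1/T$. The points within $\ell^1$ distance $n/T$ of one such cube lie in an $\ell^1$ ball of radius $2n/T$, whose volume is $(4n/T)^n/n!\le(4e/T)^n$. So the set of $\Ba\in[0,1]^n$ with $\dist_{\ell^1}(\Ba,H)<n/T$ has volume at most $(4eG/\sqrt T)^n$. For $T=\lceil(8eG)^2\rceil$ this is at most $1/2$, and the integral is at least $n/(2T)$.
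\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Tile $I$ by $n=(2^j/(2R))^d$ cubes $2^{-j}(\Omega+\Bn_\nu)$ with $\Bn_\nu\in\bZ^d$. For $\Ba\in[0,1)^n$, the function $g_\Ba=\sum_\nu a_\nu\varphi(2^j\cdot-\Bn_\nu)$ belongs to $\cS_j(\varphi,1)$ and satisfies
\[
g_\Ba(\Bx_\nu(\By))=a_\nu\varphi(\By),\qquad \Bx_\nu(\By):=2^{-j}(\By+\Bn_\nu),\quad \By\in\Omega.
\]
The class $\NN(N,L)$ is preserved by affine changes of variable and by scalar multiplication. Taking all $a_\nu=1/2$ and adding the errors on the tiles gives $E_{j,p}(N,L)\ge\frac12(2R)^{-d/p}e_p(N,L)$, which is \eqref{lower a}.

Let $C_1=2(d+3)(2R)^d$, so that $2^{jd}\ge C_1N^2L$ means $n\ge2W$. Let $H_\By$ be the set in Lemma \ref{random vector} for the points $\Bx_\nu(\By)$. For every $h\in\NN(N,L)$,
\[
\|g_\Ba-h\|_{L^1(I)}=2^{-jd}\int_\Omega\sum_\nu|a_\nu\varphi(\By)-h(\Bx_\nu(\By))|\,d\By
\ge2^{-jd}\int_\Omega|\varphi(\By)|\dist_{\ell^1}(\Ba,H_\By)\,d\By.
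\]
The distance is an infimum of continuous functions of $(\Ba,\By)$, so it is measurable. We take the infimum over $h$, integrate over $\Ba$, and apply Lemma \ref{random vector} for each $\By$. This proves \eqref{lower b} for $p=1$, and hence for all $p$.
\end{proof}

\section{Proof of Theorem \ref{refinable}}\label{sec:refinable}

We call a finite-dimensional space $U\subset C(I)$ \emph{invariant} if $A_QU\subseteq U$ for every dyadic cube $Q$.

\subsection{Evaluation in invariant spaces}

\begin{lemma}\label{evaluate}
Let $U$ be invariant and $u\in U$. The following statements hold with constants depending only on $U$ and $u$.
\begin{enumerate}
\item[(i)] There is $\alpha>0$ such that $|u(\Bx)-u(\By)|\le C2^{-\alpha K}$ whenever $\Bx,\By$ lie in one dyadic cube of level $K$.
\item[(ii)] If $2^K\le N^L$, the map $\Bz\mapsto u(2^{-K}\Bz)$ on $\bZ_K^d$ has size $\cO(N,L)$.
\end{enumerate}
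\end{lemma}

\begin{proof}
(i) Write $\osc v=\max_Iv-\min_Iv$. The set $\{v-v(0):v\in U,\ \osc v\le1\}$ is bounded in a finite-dimensional subspace of $C(I)$, so it is equicontinuous. Thus there is $t\in\bN$ such that $\osc A_Qv\le\frac12\osc v$ for all $v\in U$ and all $Q$ of level $t$. By invariance this can be iterated, which gives (i) with $\alpha=1/t$.

(ii) Let $t=\lceil(\log N)/d\rceil$. The network holds a point $\Bz\in\bZ_k^d$ and the coordinates of a function $v\in U$ in a fixed basis, starting from $k=K$ and $v=u$. With $s=\min\{t,k\}$, one step computes $\Bm=\lfloor2^{s-k}\Bz\rfloor\in\bZ_s^d$ and makes the replacement
\[
(k,\Bz,v)\longmapsto(k-s,\ \Bz-2^{k-s}\Bm,\ A_Qv),\qquad Q=2^{-s}(\Bm+I).
\]
This leaves $v(2^{-k}\Bz)$ unchanged. Since $2^s\le N^2$, Lemma \ref{floor} computes $\Bm$ with size $\cO(N,1)$. Each entry of the matrix of $A_Q$ is a function of $\Bm$, which takes at most $2^dN$ values. Only finitely many $v$ occur, so their coordinates are bounded, and Lemma \ref{select}(i) computes $A_Qv$ with size $\cO(N,1)$. After at most $dL$ steps we have $k=0$. The output $v(0)$ is linear in the coordinates of $v$.
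\end{proof}

The next lemma passes from a grid to the whole cube.

\begin{lemma}\label{grid}
Let $2^K\le N^L$, and let $G:\bZ_K^d\to\bR$ be the restriction of a network in $\NN(N,L)$. Let $f\in L^p(I)$, with $f$ continuous if $p=\infty$. Then, with $C=C(d)$,
\[
\cE(f,\NN(CN,CL);L^p(I))\le\|f-G(\lfloor2^K\cdot\rfloor)\|_{L^p([0,1)^d)}.
\]
\end{lemma}

\begin{proof}
Compose $G$ with the networks of Lemma \ref{floor} and clip the output to $[\min G,\max G]$. This gives networks $h_\delta$ of size $\cO(N,L)$, bounded uniformly in $\delta$, with $h_\delta(\Bx)=G(\lfloor2^K\Bx\rfloor)$ if $\Bx\in[0,1)^d$ and $2^K\Bx$ is $\delta$-regular. For $p<\infty$, let $\delta\to0$.

For $p=\infty$, denote the right side by $\epsilon$. By continuity, it bounds $|f-G(\lfloor2^K\cdot\rfloor)|$ at every point of $[0,1)^d$. Let $\delta\le1/(2d+1)$ and $\eta=(2d+1)\delta2^{-K}$. For $\Bx\in I$, the points
\[
\Bx^{(i)}=(1-\eta)\Bx+i\delta2^{-K}\Bone,\qquad 0\le i\le2d,
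\]
lie in $[0,1)^d$ and are within $\ell^\infty$ distance $\eta$ of $\Bx$. By Lemma \ref{shift}, the median of the numbers $h_\delta(\Bx^{(i)})$ differs from $f(\Bx)$ by at most $\epsilon+\omega_f(\eta)$, where $\omega_f$ is the modulus of continuity. Again let $\delta\to0$.
\end{proof}

\subsection{Avoiding hyperplanes}

Let $V$ be an invariant space containing the affine functions. Its flat elements form an invariant subspace $V_0$, which contains the affine functions too. The quantity $|v|_*=\dist_{L^1(I)}(v,V_0)$ is a norm on $V/V_0$, and each $A_Q$ acts on this quotient.

\begin{lemma}\label{halving}
There is $\tau=\tau(V)\in(0,1)$ with the following property. For any $v\in V\setminus V_0$ and any $n$ hyperplanes, some dyadic cube $Q$ meets at most $n/2$ of the hyperplanes and satisfies $|Q|\,|A_Qv|_*\ge\tau|v|_*$.
\end{lemma}

\begin{proof}
Fix $v\notin V_0$. Let $Z$ be the set of points $\Bx\in I$ with no dyadic rational coordinate such that $A_Qv\notin V_0$ for every dyadic cube $Q$ containing $\Bx$. Suppose that countably many hyperplanes cover $Z$. Add the hyperplanes on which a coordinate is a dyadic rational, and the exceptional hyperplanes of $v|_Q$ for each of the countably many $Q$ on which $v$ is flat. Then $v$ is affine near every remaining point, contrary to $v\notin V_0$.

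So $Z$ is not covered by countably many hyperplanes. We can therefore choose $2d$ points of $Z$ in turn, each outside the affine hull of any $d$ or fewer earlier ones. Any $d+1$ of these points are affinely independent, and this persists under small perturbations. Choose dyadic cubes $Q_1,\dots,Q_{2d}$ around them, so small that no hyperplane meets more than $d$ of the cubes. By averaging, for any $n$ hyperplanes some $Q_i$ meets at most $n/2$ of them.

The function $w\mapsto\min_i|Q_i|\,|A_{Q_i}w|_*$ is continuous on $V/V_0$. It is positive at $v$ by the definition of $Z$, so it has a positive lower bound near $v$. Finitely many such neighborhoods cover the unit sphere of $V/V_0$, and the lemma follows by homogeneity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{refinable}]
Let $u(\Bx)=\varphi(2R\Bx-R\Bone)$ on $I$. Approximating $\varphi$ on $\Omega$ is equivalent to approximating $u$ on $I$. The space $\cS_0(\varphi)|_I$ is finite-dimensional, and it is invariant because $\cS_0(\varphi)\subseteq\cS_j(\varphi)$ for all $j$. It contains $A_Qu$ for every $Q$ of level at least $\log(2R)$. Hence the functions $A_Qu$ and the affine functions span a finite-dimensional invariant space $V$ containing $u$.

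Lemmas \ref{evaluate} and \ref{grid}, with $K=\lfloor L\log N\rfloor$, give $e_\infty(CN,CL)\le CN^{-\alpha L}$. Rescaling $N$ and $L$ proves the upper bound.

Now assume $u\notin V_0$, and let $h\in\NN(N,L)$. Suppose that the first $\ell$ hidden layers of $h$ are affine on a dyadic cube $Q$ with $|A_Qu|_*>0$. This holds for $\ell=0$ and $Q=I$. The inputs to the next layer are affine on $Q$, and the nonconstant ones vanish on at most $N$ hyperplanes. Apply Lemma \ref{halving} successively $\lfloor\log N\rfloor+1\le2\log N$ times, each time rescaling the current cube to $I$ and keeping only the hyperplanes that meet it. We obtain a dyadic cube $Q'\subseteq Q$ which meets none of them and satisfies
\[
|Q'|\,|A_{Q'}u|_*\ge\tau^{2\log N}|Q|\,|A_Qu|_*.
\]
The first $\ell+1$ hidden layers are affine on $Q'$. After $L$ layers we reach a cube $Q$ on which $h$ is affine. Then $A_Qh\in V_0$, and
\[
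\|u-h\|_{L^1(I)}\ge|Q|\,\|A_Qu-A_Qh\|_{L^1(I)}\ge|Q|\,|A_Qu|_*\ge\tau^{2L\log N}|u|_*\ge N^{-CL}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{transfer}}\label{sec:transfer}

In this section constants may also depend on $\beta,p,q$. We first replace $\cS_j(\varphi)$ by spaces built from an invariant space. We then develop an encoding for the coefficients of the resulting multiscale expansion.

\subsection{The largest invariant subspace}

For a finite-dimensional space $V\subset C(I)$, let $V^{(j)}$ be the space of all $F\in L^q(I)$ such that $A_QF\in V$ for every $Q$ of level $j$. No continuity between cubes is required. Distances in the next lemma are taken in $L^q(I)$.

\begin{lemma}\label{core}
Let $V\subset C(I)$ be any finite-dimensional space, and let
\[
U=\{v\in V:A_Qv\in V\text{ for all dyadic cubes }Q\}.
\]
Then $U$ is invariant. There are $t\in\bN$ and $C>0$, depending only on $V$ and $q$, such that
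\[
\dist(f,U^{(j)})\le C\sum_{i=0}^t\dist(f,V^{(j+i)}),\qquad f\in L^q(I),\quad j\ge0.
\]
\end{lemma}

\begin{proof}
Invariance holds because the operators $A_Q$ are closed under composition. The spaces $V\cap V^{(1)}\cap\dots\cap V^{(t)}$ are finite-dimensional and decrease to $U$, so one of them equals $U$. For this $t$, the seminorm $v\mapsto\sum_{i=1}^t\dist(v,V^{(i)})$ on $V$ has kernel $U$. All norms on $V/U$ are equivalent, and therefore
\[
\dist(v,U)\le C\sum_{i=1}^t\dist(v,V^{(i)}),\qquad v\in V.
\]
Taking for $v$ a best approximation to $f$ from $V$ and using the triangle inequality proves the case $j=0$.

For general $j$, apply this case to $A_Qf$ for each $Q$ of level $j$. For $X=U$ or $X=V$, the pieces of a function in $X^{(j+i)}$ can be chosen independently, so
\[
\dist(f,X^{(j+i)})=\Big(\sum_Q|Q|\dist(A_Qf,X^{(i)})^q\Big)^{1/q},
\]
with a maximum if $q=\infty$. Minkowski's inequality completes the proof.
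\end{proof}

\subsection{Encoding of sparse sets}

We say that a map has \emph{cost $\cO(P)$} if it has size $\cO(N,L)$, with one constant, for \emph{every} pair $(N,L)$ with $\Pi(N,L)\ge P$. Multiplying $P$ by a fixed number changes only the constant, because $\Pi(N,aL)=a^2\Pi(N,L)$. Recall also that $\Pi(N,L)\ge P$ implies $P\le N^{5L}$. By Lemma \ref{floor}, division with remainder by a fixed integer has cost $\cO(P)$ on the nonnegative integers bounded by a fixed power of $P$. By Lemma \ref{table}, so does reading a table with $\cO(P)$ bits in total and $\cO(\log(2P))$ bits per entry.

\begin{lemma}\label{rank}
For any $S\subseteq[n]$, the map $z\mapsto|S\cap[0,z)|$ on $[n+1]$ and the indicator $1_S$ on $[n]$ have cost $\cO(n)$.
\end{lemma}

\begin{proof}
Let $h=\lceil\frac12\log(n+1)\rceil$ and compute $z=ih+r$ with $r\in[h]$. One table stores the counts $|S\cap[0,ih)|$, and a second stores the words $w_i=\sum_{\ell\in[h]}1_S(ih+\ell)2^\ell$. Each has at most $n/h+1$ entries of at most $2h$ bits. A third table stores at position $hw+r$ the number of ones among the lowest $r$ bits of $w\in[2^h]$. It needs at most $h^22^h=\cO(n)$ bits. The required count is entry $i$ of the first table plus entry $hw_i+r$ of the third. The indicator is the difference of two consecutive counts.
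\end{proof}

\begin{lemma}\label{sparse}
Let $k\in\bN$, $1\le s\le n$, and $S\subseteq[n]$ with $|S|\le s$. Then $1_S$ has cost $\cO(s(n/s)^{1/k})$ on $[n]$, with a constant depending only on $k$.
\end{lemma}

\begin{proof}
We may round $s$ up to an integer. Let $v=\lceil(n/s)^{1/k}\rceil$. Since $n\le(sv)^k$, the numbers $z_\ell=\lfloor z/v^{k-\ell}\rfloor$, $0\le\ell\le k$, are computed from $z$ with cost $\cO(sv)$. Put $S_0=[s]$ and $S_\ell=\{\lfloor y/v^{k-\ell}\rfloor:y\in S\}$ for $1\le\ell\le k$. Note that $z_0\in S_0$ and $|S_\ell|\le s$.

We compute successively $\varepsilon_\ell=1_{S_\ell}(z_\ell)$ and an integer $\pi_\ell\in[s+1]$ which equals $|S_\ell\cap[0,z_\ell)|$ whenever $\varepsilon_\ell=1$. Initially $(\varepsilon_0,\pi_0)=(1,z_0)$. On the integers $y$ with $\lfloor y/v\rfloor\in S_\ell$, which include all of $S_{\ell+1}$, define
\[
\chi_\ell(y)=v\,\big|S_\ell\cap[0,\lfloor y/v\rfloor)\big|+(y\bmod v)\in[sv].
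\]
This map is strictly increasing. Let $Y_\ell=\chi_\ell(S_{\ell+1})$, and set
\[
w=v\pi_\ell+z_{\ell+1}-vz_\ell,\qquad
\pi_{\ell+1}=|Y_\ell\cap[0,w)|,\qquad
\varepsilon_{\ell+1}=\sigma(\varepsilon_\ell+1_{Y_\ell}(w)-1).
\]
If $\varepsilon_\ell=0$, then $z_{\ell+1}\notin S_{\ell+1}$, and $\varepsilon_{\ell+1}=0$ is correct. If $\varepsilon_\ell=1$, then $w=\chi_\ell(z_{\ell+1})$, and both outputs are correct by strict monotonicity. In either case $w\in[(s+1)v]$, so the step has cost $\cO(sv)$ by Lemma \ref{rank}. After $k$ steps we obtain $\varepsilon_k=1_S(z)$.
\end{proof}

\begin{lemma}\label{sum}
Let $P\ge1$, and let $G_1,\dots,G_m$ be real-valued maps on one subset of $\bR^d$. Suppose that $G_i$ has cost $\cO(\theta_i^2P)$ with a constant independent of $i$, where $\theta_i\ge P^{-1/10}$ and $\sum_i\theta_i\le C$. Then $\sum_iG_i$ has cost $\cO(P)$, with a constant independent of $m$.
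\end{lemma}

\begin{proof}
Let $\Pi(N,L)\ge P$ and $D=\max\{N,L\}$. Then $P\le D^5$, so $\theta_iD\ge\sqrt D\ge1$.

If $L\ge N$, put $L_i=\lceil\theta_iL\rceil\le2\theta_iL$. Since $\Pi(N,L_i)\ge\theta_i^2P$, the map $G_i$ has size $\cO(N,L_i)$. Run these networks one after another, keeping the input and the partial sum. The total depth is $\cO(L)$.

If $N>L$, put $N_i=\lceil2\theta_iN\rceil\le3\theta_iN$. Then $N_i\ge2\sqrt N$, so $\Pi(N_i,L)\ge\theta_i^2P$ and $G_i$ has size $\cO(N_i,L)$. Run these networks in parallel. The total width is $\cO(N)$.
\end{proof}

\subsection{Multiscale construction}

For $a:\bZ_j^d\to\bR$, let $|a|_q=(2^{-jd}\sum_\Bm|a(\Bm)|^q)^{1/q}$, with a maximum if $q=\infty$. Given $u\in C(I)$, define
\[
T_j^ua(\Bx)=a(\lfloor2^j\Bx\rfloor)\,u(2^j\Bx-\lfloor2^j\Bx\rfloor),\qquad \Bx\in[0,1)^d.
\]
Clearly $\|T_j^ua\|_{L^p}\le\|u\|_\infty|a|_p$.

\begin{proposition}\label{key}
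Let $q\le p$ and $\gamma:=\beta-d/q+d/p>0$. Let $u$ belong to an invariant space $U$, and let $F=\sum_{j\ge0}T_j^ua_j$, where $a_j\ge0$ and $|a_j|_q\le2^{-\beta j}$. For every $J\in\bN$ there are $K\le CJ$ and a map $G:\bZ_K^d\to\bR$ of cost $\cO(2^{Jd})$ such that
\[
\|F-G(\lfloor2^K\cdot\rfloor)\|_{L^p([0,1)^d)}\le C2^{-\beta J}.
\]
The constants depend only on $d,U,u,\beta,p,q$.
\end{proposition}

\begin{proof}
Put $P=2^{Jd}$ and $J^*=\lceil\beta J/\gamma\rceil$. Since $|a_j|_p\le2^{jd(1/q-1/p)}|a_j|_q\le2^{-\gamma j}$, the series converges in $L^p$, and the levels $j>J^*$ contribute at most $C2^{-\beta J}$. Levels with $J<j\le J^*$ occur only when $q<p$.

\emph{Quantization.} Let $\kappa=d/q-\beta+\gamma/2$ and $\tilde a_j=\Delta_j\lfloor a_j/\Delta_j\rfloor$, where
\[
\Delta_j=\begin{cases}2^{-\beta J-(J-j)},&0\le j\le J,\\ 2^{-\beta J+\kappa(j-J)},&J<j\le J^*.\end{cases}
\]
Then $0\le a_j-\tilde a_j\le\min\{a_j,\Delta_j\}$. For $j\le J$ this gives $|a_j-\tilde a_j|_p\le\Delta_j$. For $j>J$ it gives
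\[
|a_j-\tilde a_j|_p\le\Delta_j^{1-q/p}|a_j|_q^{q/p}\le2^{-\beta J}2^{-\gamma(j-J)/2},
\]
because $\kappa(1-q/p)-\beta q/p=-\gamma+\frac\gamma2(1-q/p)\le-\gamma/2$. Hence $\tilde F=\sum_{j\le J^*}T_j^u\tilde a_j$ satisfies $\|F-\tilde F\|_{L^p}\le C2^{-\beta J}$.

Take $\alpha$ from Lemma \ref{evaluate}(i), and define $K=J^*+\lceil\beta J/\alpha\rceil$ and $G(\Bz)=\tilde F(2^{-K}\Bz)$. The points $\Bx$ and $2^{-K}\lfloor2^K\Bx\rfloor$ lie in the same half-open dyadic cube at each level up to $K$. Therefore
\[
\|\tilde F-G(\lfloor2^K\cdot\rfloor)\|_{L^p}\le C\sum_{j\le J^*}|\tilde a_j|_p\,2^{-\alpha(K-j)}\le C2^{-\beta J}.
\]
It remains to estimate the cost of $G$.

\emph{Binary digits of the coefficients.} For $i\ge0$, let $S_{j,i}$ be the set of $\Bm\in\bZ_j^d$ such that the binary digit of weight $2^i$ in $\lfloor a_j(\Bm)/\Delta_j\rfloor$ is $1$. Then $G=\sum_{j\le J^*}\sum_iG_{j,i}$, where
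\[
G_{j,i}(\Bz)=2^i\Delta_j\,1_{S_{j,i}}(\Bm)\,u(2^{j-K}\Bz-\Bm),\qquad \Bm=\lfloor2^{j-K}\Bz\rfloor.
\]
On $S_{j,i}$ we have $a_j\ge2^i\Delta_j$. For $j\le J$ we apply Markov's inequality to $a_j$, using $|a_j|_1\le2^{-\beta j}$. For $j>J$ we apply it to $a_j^q$, using $q(\beta+\kappa)=d+q\gamma/2$ and $q\ge1$. This gives
\[
|S_{j,i}|\le s_{j,i}:=\begin{cases}2^{jd}\,2^{-\sigma(i-(\beta+1)(J-j))},&j\le J,\\ P\,2^{-i-\gamma(j-J)/2},&j>J.\end{cases}
\]
Discard the empty sets. The remaining pairs satisfy $1\le s_{j,i}\le2^{jd}$, so $i\le(d+\beta+1)J$, and there are at most $CJ^2$ of them.

Identify $\bZ_j^d$ linearly with $[2^{jd}]$ and apply Lemma \ref{sparse} with $k=\lceil2+4d/\gamma\rceil$. Since $k\ge2$ and $(d+\gamma/2)/k\le\gamma/4$, the indicator of $S_{j,i}$ has cost $\cO(P_{j,i})$, where
\[
P_{j,i}=\begin{cases}2^{jd}\,2^{-\sigma(i-(\beta+1)(J-j))/2},&j\le J,\\ P\,2^{-i/2-\gamma(j-J)/4},&j>J.\end{cases}
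\]

\emph{Summation.} As $2^K$ is at most a fixed power of $P^{4/5}$, Lemmas \ref{floor} and \ref{evaluate}(ii) compute $\Bm$ and $u(2^{j-K}\Bz-\Bm)$ with cost $\cO(P^{4/5})$. Multiplication by the indicator takes a network of bounded size, by Lemma \ref{select}(i). So $G_{j,i}$ has cost $\cO(\theta_{j,i}^2P)$, uniformly in $j$ and $i$, with $\theta_{j,i}=\max\{(P_{j,i}/P)^{1/2},P^{-1/10}\}$. Summing over the remaining pairs,
\[
\sum_{j,i}\theta_{j,i}\le C\sum_{j\le J}(J-j+1)2^{-(J-j)d/2}+C\sum_{j>J}2^{-\gamma(j-J)/8}+CJ^22^{-Jd/10}\le C.
\]
By Lemma \ref{sum}, $G$ has cost $\cO(P)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{transfer}]
Normalize $\|f\|_{\cA_q^\beta(\varphi)}\le1$. If $p<q$, we replace $q$ by $p$, which does not increase the norm. So we may assume $q\le p$.

Let $V=\cS_0(\varphi)|_I$, which is finite-dimensional because $\varphi$ has compact support, and let $U$ be as in Lemma \ref{core}. Since $\cS_j(\varphi)|_I\subseteq V^{(j)}$, that lemma gives $F_j\in U^{(j)}$ with $\|f-F_j\|_{L^q}\le C2^{-\beta j}$. If $U=\{0\}$, then $f=0$. Otherwise fix a basis $u_1,\dots,u_r$ of $U$ and put $F_{-1}=0$. The spaces $U^{(j)}$ increase with $j$ because $U$ is invariant, so we can write
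\[
F_j-F_{j-1}=\sum_{\nu=1}^rT_j^{u_\nu}a_{j,\nu}.
\]
Equivalence of norms on $U$, applied on each cube, gives $|a_{j,\nu}|_q\le C\|F_j-F_{j-1}\|_{L^q}\le C2^{-\beta j}$. After splitting the coefficients into positive and negative parts, $f$ becomes a linear combination, with bounded weights, of $2r$ series as in Proposition \ref{key}. The exponent $\alpha$ in Lemma \ref{evaluate} depends only on $U$, so the same $K$ serves for all of them. Thus for each $J\in\bN$ there are $K\le CJ$ and $G$ of cost $\cO(2^{Jd})$ with
\begin{equation}\label{final}
\|f-G(\lfloor2^K\cdot\rfloor)\|_{L^p([0,1)^d)}\le C2^{-\beta J}.
\end{equation}

If $p=\infty$, then $f$ has a continuous representative. To see this, take $g_j\in\cS_j(\varphi)$ with $\|f-g_j\|_{L^q(I)}\le2^{1-\beta j}$. For $Q$ of level $j$, the function $A_Q(g_{j+1}-g_j)$ lies in the fixed finite-dimensional space $(\cS_0(\varphi)+\cS_1(\varphi))|_I$. It follows that $\|g_{j+1}-g_j\|_{L^\infty(I)}\le C2^{(d/q-\beta)j}$, which is summable.

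Finally, for large $N$ and $L$, let $J$ be the largest integer with $2^{Jd}\le\Pi(N,L)$. Then $G$ has size $\cO(N,L)$ and $2^K\le N^{CL}$. Lemma \ref{grid} and \eqref{final} give
\[
\cE(f,\NN(CN,CL);L^p(I))\le C2^{-\beta J}\le C\,\Pi(N,L)^{-\beta/d}.
\]
Replacing $N,L$ by $\lfloor N/C\rfloor,\lfloor L/C\rfloor$ changes $\Pi(N,L)$ by a bounded factor, and the theorem follows.
\end{proof}

\end{document}
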